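\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prbl}[thm]{Problem}
\newtheorem{que}[thm]{Question}
\newtheorem{defn}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ran}{\psi_{\mathrm{ran}}}
\newcommand{\eps}{\varepsilon}

\title{On the limits of Hoeffding-type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the first $m$ moments of each of several independent, $[0,1]$-valued random variables are known. We ask whether the largest possible tail probability of their sum can be efficiently estimated up to a constant factor. Assuming $\mathrm{P}\neq\mathrm{NP}$, we show that this can be done if and only if $m=1$. When only the means are known, the Bernstein-Hoeffding method is optimal within a factor $11$, for all means and all real thresholds, although the exact value is NP-hard to compute. When the variances are known too, no bound that can be evaluated in polynomial time is optimal within any constant factor. The same holds for every larger $m$, and when the variables have known means and individual ranges. The reason is that the independence number of an arbitrary graph can be read off from the optimal bound.
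\end{abstract}

\section{Introduction}
\subsection{Motivation and related work}

Following Pelekis, Ramon and Wang \cite{PRW}, we write $\mathcal{B}(\mu_1,\ldots,\mu_m)$ for the class of random variables with values in $[0,1]$ whose $j$-th moment is $\mu_j$, for $j=1,\ldots,m$. This paper is about the following problem.

\begin{prbl}\label{problem}
Let $\mathcal{B}(\mu_{i1},\ldots,\mu_{im})$, $i=1,\ldots,n$, be non-empty classes with means $p_i=\mu_{i1}\in(0,1)$, and let $\sum_i p_i<t<n$. Estimate
\[ \psi_m=\sup\,\PP\left[\sum_{i=1}^n X_i\geq t\right], \]
the supremum being over independent $X_i\in\mathcal{B}(\mu_{i1},\ldots,\mu_{im})$.
\end{prbl}

The case $m=1$ is Problem 1.1 of \cite{PRW}. We shall also consider the setting of Hoeffding's second inequality (\cite{Hoeffding}, Theorem 2), in which each $X_i$ takes values in its own interval $[0,w_i]$ and has mean $p_i\in(0,w_i)$. The corresponding supremum is denoted by $\ran$.

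The inequalities of Bennett \cite{Bennett} and Hoeffding \cite{Hoeffding} apply Markov's inequality to an exponential function of the sum. They can exceed the truth by an arbitrarily large factor, and much later work aims at restoring this ``missing'' factor; see Talagrand \cite{Talagrand}, Pinelis \cite{Pinelis} and Fan, Grama and Liu \cite{Fan}. The model result is obtained by replacing the exponential with other convex functions.

\begin{thm}[Bentkus, 2004]
If $t$ is an integer and $p=\frac1n\sum_i p_i$, then $\psi_1\leq e\cdot\PP[\mathrm{Bin}(n,p)\geq t]$.
\end{thm}

If the means are equal, Bernoulli variables show that this is optimal up to the factor $e$. Bentkus \cite{Bentkus} also proves a version for known variances, with the constant $e^2/2$. It is again optimal up to its constant when all variables have the same parameters and $t$ lies in a suitable lattice.

The situation is less clear when the parameters vary with $i$. The same procedure, called the \emph{Bernstein-Hoeffding method} in \cite{PRW}, is used there to obtain bounds that involve all the numbers $\mu_{ij}$ (Theorems 1.9, 1.10 and 4.3). That paper also points out an obstacle: in general no member of $\mathcal{B}(\mu_1,\mu_2)$ is worst for all increasing convex functions (Proposition 4.7). Numerical approaches to unequal parameters appear in Moucer, Taylor and Bach \cite{Moucer} and in Loper and Regier \cite{Loper}. None of these bounds is shown to be optimal up to a constant on all inputs.

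Exact values are rarer. The recent proof of Samuels' conjecture by Ling \cite{Ling} (see also Han and Nie \cite{HanNie}) solves the analogue of Problem \ref{problem} for non-negative variables with known means. For $t\leq1$ the extremal variables take values in $[0,1]$, which gives the following.

\begin{thm}[Ling, 2026]\label{ling}
If $p_1\leq\cdots\leq p_n$ and $\sum_i p_i<t\leq 1$, then
\[ \psi_1=1-\min_{1\leq i\leq n}\ \prod_{j=i}^n\left(1-\frac{p_j}{t-p_1-\cdots-p_{i-1}}\right). \]
\end{thm}

One may therefore hope for a similar formula when $t>1$. Failing that, one may hope for a bound on $\psi_m$ that is optimal up to an absolute constant on all inputs. We decide both questions, assuming $\mathrm{P}\neq\mathrm{NP}$.

Computational complexity has been brought to bear on probability inequalities before. Bertsimas and Popescu \cite{BP} and Padmanabhan et al.\ \cite{Pad} prove that certain optimal bounds over \emph{dependent} random variables are NP-hard to compute. For independent variables with \emph{given} finite distributions, the tail probability is \#P-hard to compute exactly (Kleinberg, Rabani and Tardos \cite{KRT}), but it can be approximated within any fixed factor larger than $1$ in polynomial time (Li and Shi \cite{LiShi}). So these results do not stand in the way of a bound that is optimal up to a constant. We are not aware of an earlier result that does.

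\subsection{Main results}

Whenever we speak of computation, the data are rational numbers, written as quotients of binary integers.

\begin{defn}
Let $\psi$ be $\psi_m$ or $\ran$. An \emph{efficient bound} on $\psi$ is a polynomial-time algorithm that returns, on every input, a rational number $U\geq\psi$. Its \emph{loss} on that input is $U/\psi$.
\end{defn}

Any valid inequality whose right hand side can be evaluated within a factor $2$ in polynomial time gives an efficient bound. Our main result is the following.

\begin{thm}\label{main}
Suppose that $\mathrm{P}\neq\mathrm{NP}$ and fix $m\geq2$. Then every efficient bound on $\psi_m$ has unbounded loss. The same is true for $\ran$.
\end{thm}

Theorem \ref{main} follows from an unconditional statement about the optimal bound. Let $\alpha(G)$ denote the largest size of an independent set of vertices in a graph $G$.

\begin{thm}\label{graphs}
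Let $\psi$ be $\ran$, or $\psi_m$ for a fixed $m\geq2$. There is a constant $K_0$ with the following property. For every graph $G$ on $N$ vertices and every integer $K\geq\max\{20N,K_0\}$, one can construct an input with $n=2N$ random variables and a rational number $Q>0$ such that
\[ \left(1-\frac{6N}{K}\right)Q\,\alpha(G)\leq\psi\leq\left(1+\frac{18N}{K}\right)Q\,\alpha(G). \]
For graphs of bounded maximum degree, the construction takes time polynomial in $N$ and $\log K$.
\end{thm}

The construction turns the obstacle noticed in \cite{PRW} into a combinatorial choice. Consider a variable with very small variance whose mean lies at distance $w$ from $1$. It can spend its variance on a rare jump of size $w$, or on a jump of size $w/K$ that is $K^2$ times more likely, but not on both. We attach such a variable to each vertex, and arrange that a vertex contributes to the tail when it makes the second choice and certain of its neighbours make the first.

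Call a bound \emph{sequential} if it stays valid when independence is replaced by the assumption that the conditional law of $X_i$, given $X_1,\ldots,X_{i-1}$, belongs to the $i$-th class. Bounds obtained by dominating one variable at a time in the convex order are of this kind. For such bounds no assumption from complexity theory is needed.

\begin{cor}\label{sequential}
Let $\psi$ be as in Theorem \ref{graphs}. For every even $n$ there is an input with $n$ random variables on which every sequential bound is at least $\frac n3\,\psi$.
\end{cor}

These results are proved in Section \ref{sec:graphs}. The inputs constructed there have exponentially small variances and jumps of very different sizes. Thus Theorem \ref{main} concerns bounds that are to be sharp on \emph{all} inputs, at the given threshold. It does not exclude sharp bounds for restricted families, such as variables with identical parameters.

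In Section \ref{sec:means} we show that the case $m=1$ is different. Here the Bernstein-Hoeffding method is always optimal up to a constant. We write $x_+=\max\{0,x\}$.

\begin{thm}\label{means}
Let $B$ be a sum of independent Bernoulli variables with means $p_1,\ldots,p_n$. Write $t=k+\theta$, where $k$ is an integer and $0<\theta\leq1$, and set
\[ b=\inf_{a<t}\frac{\EE[(B-a)_+]}{t-a},\qquad F=\min\left\{\PP[B\geq k],\ \frac{\PP[B\geq k+1]}{\theta}\right\}. \]
Then $\psi_1\leq b\leq 11\,\psi_1$ and $F/8\leq\psi_1\leq eF$.
\end{thm}

The upper bounds on $\psi_1$ follow the lines of \cite{Bentkus} and \cite{PRW}; what is new is the lower bound at non-integer thresholds. Since the law of $B$ can be computed exactly in polynomial time, $3F$ is an efficient bound with loss at most $24$. So, if $\mathrm{P}\neq\mathrm{NP}$, an efficient bound on $\psi_m$ with bounded loss exists precisely when $m=1$. Even then some loss is unavoidable: Theorem \ref{ling} has no efficiently computable extension beyond $t=1$.

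\begin{thm}\label{exact}
It is NP-hard to decide whether $\psi_1$ is at least a given rational number, even when $1<t<2$.
\end{thm}

Finally, in Section \ref{sec:poly} we show that the loss which Theorem \ref{main} forces on $\ran$ need only be polynomial in $n$.

\section{Graphs and tail probabilities}\label{sec:graphs}

\subsection{Sizes and costs}

Throughout this section $G$ is a graph with $N$ vertices and maximum degree $\Delta$, the number $K\geq 20N$ is an integer, and $n=2N$.

Colour the vertices greedily with colours $0,\ldots,\chi-1$, where $\chi\leq\Delta^2+1$, so that vertices at distance one or two get different colours. Number the vertices $1,\ldots,N$ so that the colour $\gamma(v)$ is non-decreasing in $v$. Let $R_v$ consist of $v$ and those of its neighbours that are larger than $v$. The members of $R_v$ have distinct colours.

We shall use $n$ \emph{items}: the $N$ vertices and, for each vertex $v$, a \emph{selector} $v^*$. Put $A_v=R_v\cup\{v^*\}$. Each item $i$ gets a \emph{size} $w_i$ and a \emph{cost} $c_i$, and we write $w(A)$ and $c(A)$ for their sums over a set $A$. With $M=N+1$ and $C=2M^{\chi}$, let
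\begin{align*}
w_v&=K^{-2(N+1-v)}, & w_{v^*}&=\frac12-w(R_v\setminus\{v\})-\frac{w_v}{K},\\
c_v&=v\,M^{\gamma(v)}, & c_{v^*}&=C-c(R_v).
\end{align*}
The vertices have total size less than $1/4$, and so $1/4<w_{v^*}<1/2$. By construction,
\begin{equation}\label{Av}
c(A_v)=C\qquad\text{and}\qquad w(A_v)=\frac12+w_v-\frac{w_v}{K}.
\end{equation}

Let $R$ be a non-empty set of vertices with distinct colours, and let $u$ be its largest element. The other elements have smaller colours, so they cost at most $N\sum_{j<\gamma(u)}M^j=M^{\gamma(u)}-1$ in total. Hence $c(R)<(u+1)M^{\gamma(u)}$, which gives
\begin{equation}\label{rainbow}
c(R)<M^{\chi}\qquad\text{and}\qquad c(R)<c_z\quad\text{for every vertex } z>u.
\end{equation}
In particular, all costs are positive integers and each selector costs more than $C/2$. We also fix the small numbers
\[ \eta=\frac{w_1}{K^2},\qquad \delta=\frac{\eta}{n},\qquad \eps=\left(\frac\delta2\right)^{2n+2}. \]

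The first lemma says that the sets $A_v$ are the only cheap ways of coming close to size $1/2$.

\begin{lemma}\label{cover}
If $A$ is a set of items with $c(A)\leq C$ and $w(A)\geq\frac12-2\eta$, then $A=A_v$ for some vertex $v$.
\end{lemma}
\begin{proof}
The vertices alone are too small, and two selectors are too costly. Hence $A=D\cup\{v^*\}$ for some $v$ and some set $D$ of vertices, and $c(D)\leq c(R_v)$. Suppose that $D\neq R_v$, and let $z$ be the largest vertex that belongs to exactly one of these two sets.

If $z\in D$, then \eqref{rainbow} gives
\[ c(D)-c(R_v)\geq c_z-c(\{u\in R_v:u<z\})>0, \]
a contradiction. So $z\in R_v\setminus D$. Let $R'=\{u\in R_v:u>z\}$. The definition of $w_{v^*}$ shows that $w_{v^*}+w(R')\leq\frac12-w_z/K$. Therefore
\[ w(A)\leq w_{v^*}+w(R')+\sum_{u<z}w_u\leq\frac12-\frac{w_z}{K}+\frac{w_z}{K^2-1}\leq \frac12-\frac{w_1}{2K}<\frac12-2\eta, \]
which is again a contradiction.
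\end{proof}

\subsection{Two tail estimates}

We now attach a random variable $Z_i$ to each item. Roughly speaking, $Z_i$ will be able to jump to $w_i$ with probability $\eps^{c_i}$. Fix $r\in\{1,2\}$ and put
\[ Q=K^r\eps^{C}. \]
The value $r=1$ will be used for $\ran$, and $r=2$ for $\psi_m$.

\begin{lemma}\label{upper}
Let the $Z_i$ be independent, with $Z_i\leq w_i$ and $\EE[(Z_i)_+^r]\leq\eps^{c_i}w_i^r$. Then
\[ \PP\left[\sum_i Z_i\geq\frac12-\eta\right]\leq\left(1+\frac{18N}{K}\right)Q\,\alpha(G). \]
\end{lemma}
\begin{proof}
Let $J=\{i:Z_i>\delta\}$. Markov's inequality gives $\PP[i\in J]\leq\eps^{c_i}\delta^{-2}$. As the costs are integers,
\begin{equation}\label{costly}
\PP[c(J)>C]\leq\sum_{A:\,c(A)>C}\ \prod_{i\in A}\eps^{c_i}\delta^{-2}\leq\eps^{C+1}(1+\delta^{-2})^n\leq\eps^C\left(\frac\delta2\right)^2\leq\frac QK.
\end{equation}

Suppose that $\sum_iZ_i\geq\frac12-\eta$ and $c(J)\leq C$. The items outside $J$ contribute at most $\eta$, so $w(J)\geq\sum_{i\in J}Z_i\geq\frac12-2\eta$. By Lemma \ref{cover} we have $J=A_v$ for some $v$, and then \eqref{Av} gives
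\[ \sum_{i\in A_v}(w_i-Z_i)\leq w_v-\frac{w_v}{K}+2\eta\leq w_v. \]
Each term on the left is non-negative. Moreover $\eta\leq w_v/K^2$, and $w_v\leq 2w_i/K$ for every $i\in A_v\setminus\{v\}$. With $\rho=1-2/K$, we conclude that
\begin{equation}\label{event}
Z_v\geq\frac{\rho w_v}{K}\qquad\text{and}\qquad Z_i\geq\rho w_i\quad\text{for all } i\in A_v\setminus\{v\}.
\end{equation}

To estimate the probability of \eqref{event}, define
\[ f_i=\eps^{-c_i}\,\PP[Z_i\geq\rho w_i],\qquad d_i=K^{-r}\eps^{-c_i}\,\PP[Z_i\geq\rho w_i/K]. \]
For every real $z$ we have
\[ (\rho w_i)^r\left(\mathbf{1}\{z\geq\rho w_i\}+K^{-r}\,\mathbf{1}\{z\geq\rho w_i/K\}\right)\leq(1+K^{-r})\,z_+^r. \]
Taking expectations yields $f_i+d_i\leq\kappa$, where $\kappa=(1+1/K)\rho^{-2}\leq e^{6/K}$. Put $y_i=d_i/\kappa\in[0,1]$, so that $f_i\leq\kappa(1-y_i)$. By independence and \eqref{Av}, the probability of \eqref{event} equals
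\[ Q\,d_v\prod_{i\in A_v\setminus\{v\}}f_i\ \leq\ Q\,\kappa^{2N}\,y_v\prod_{u\in R_v\setminus\{v\}}(1-y_u). \]

Now mark each vertex $v$ independently with probability $y_v$. The marked vertices that have no larger marked neighbour form an independent set. Computing its expected size, we get
\begin{equation}\label{multilinear}
\sum_{v=1}^N y_v\prod_{u\in R_v\setminus\{v\}}(1-y_u)\leq\alpha(G).
\end{equation}
Finally, $\kappa^{2N}\leq e^{12N/K}\leq1+17N/K$, because $N/K\leq1/20$. Adding \eqref{costly} completes the proof.
\end{proof}

Inequality \eqref{multilinear} is a variant of the known multilinear formulas for the independence number; see Harant, Pruchnewski and Voigt \cite{HPV}. The next lemma shows how Lemma \ref{upper} can be nearly attained.

\begin{lemma}\label{lower}
Let $I$ be an independent set of vertices. Put $x_i=w_i/K$ for $i\in I$, and $x_i=w_i$ for every other item. Let the $Z_i$ be independent, with
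\begin{equation}\label{twoatoms}
\PP[Z_i=x_i]\geq\left(1-\frac3K\right)\eps^{c_i}\left(\frac{w_i}{x_i}\right)^r\qquad\text{and}\qquad\PP[|Z_i|\leq\delta]\geq1-\frac3K.
\end{equation}
Then $\PP\left[\sum_iZ_i\geq\frac12-\eta\right]\geq(1-6N/K)\,Q\,|I|$.
\end{lemma}
\begin{proof}
For $v\in I$, let $E_v$ be the event that $Z_i=x_i$ for all $i\in A_v$ and $|Z_i|\leq\delta$ for all $i\notin A_v$. These events are disjoint, since $x_i>\delta$ for every $i$. As $I$ is independent, $v$ is the only member of $A_v$ that lies in $I$. Hence $\sum_{i\in A_v}x_i=\frac12$, and the sum of all the $Z_i$ is at least $\frac12-\eta$ on $E_v$. For the same reason,
\[ \PP[E_v]\geq(1-3/K)^nK^r\eps^{C}\geq(1-6N/K)\,Q. \qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{graphs}}

It remains to find classes all of whose members satisfy the assumptions of Lemma \ref{upper}, and which contain variables satisfying \eqref{twoatoms} for each admissible value of $x_i$.

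\begin{proof}[Proof of Theorem \ref{graphs}]
\emph{Individual ranges.} Take $r=1$. Let $X_i=Z_i$ have range $[0,w_i]$ and mean $p_i=\eps^{c_i}w_i$, and let $t=\frac12-\eta$. Lemma \ref{upper} applies to every choice of such variables. The variable with values $0$ and $x_i$ and mean $p_i$ satisfies \eqref{twoatoms}, since $p_i/x_i\leq K\eps\leq1/K$. So Lemma \ref{lower}, applied to a largest independent set, gives the lower bound.

\emph{Two moments.} Take $r=2$ and write
\[ X_i=1-w_i+Z_i,\qquad t=\sum_i(1-w_i)+\frac12-\eta. \]
Then $X_i\leq1$ means $Z_i\leq w_i$, and prescribing the first $m$ moments of $X_i$ is the same as prescribing those of $Z_i$.

Fix an item and drop the index $i$. Let $\sigma^2=(1-1/K)\,\eps^{c}w^2$. For $x\in\{w,w/K\}$, let $L_x$ be the law that puts mass $\sigma^2/(\sigma^2+x^2)$ at $x$ and the remaining mass at $-\sigma^2/x$. It has mean $0$ and variance $\sigma^2$. Our choice of $\eps$ ensures that
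\[ \frac{\sigma^2}{x^2}\leq K^2\eps\leq\frac1K\qquad\text{and}\qquad\frac{\sigma^2}{x}\leq K\eps w\leq\min\{\delta,w\}. \]
Thus $L_x$ is supported in $[-w,w]$, so that $X\in[0,1]$. It also satisfies both inequalities in \eqref{twoatoms}, even with $(1-1/K)^2$ in place of $1-3/K$. For $m=2$ we prescribe $\EE[Z]=0$ and $\EE[Z^2]=\sigma^2$, and the two lemmas give the result.

\emph{More moments.} A selector only needs the law $L_w$, and we prescribe the first $m$ moments of this law. For a vertex we must modify $L_w$ and $L_{w/K}$ so that their first $m$ moments agree.

The moments of $L_w-L_{w/K}$ of orders $0,1,2$ vanish, and those of higher order are at most $2\sigma^2w$ in absolute value. A Vandermonde matrix is invertible. Hence there is a signed measure $\nu=\nu^+-\nu^-$ on the $m+1$ points $0,-\frac1{2m},\ldots,-\frac12$ that has the same moments of orders $0,\ldots,m$ as $L_w-L_{w/K}$. Its total variation is at most $K_0\sigma^2w$, where $K_0$ depends only on $m$. Since $w\leq K^{-2}$ and $K\geq K_0$, this is at most $\sigma^2/K$.

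Let $s$ be the common mass of $\nu^+$ and $\nu^-$. The probability measures
\[ \frac{L_w+\nu^-}{1+s}\qquad\text{and}\qquad\frac{L_{w/K}+\nu^+}{1+s} \]
are supported in $[-\frac12,w]$ and have the same first $m$ moments. These are the moments that we prescribe. The prescribed mean is at most $0$, so $t$ exceeds the mean of the sum. The prescribed second moment is at most $\sigma^2(1+1/K)\leq\eps^cw^2$, so Lemma \ref{upper} applies to every member of the class. Since $s\leq1/K$, the two measures still satisfy \eqref{twoatoms}, and Lemma \ref{lower} applies as before.

\emph{Running time.} The number $\eps$ has $O(N^2\log K)$ binary digits, and every cost is at most $2(N+1)^{\Delta^2+1}$. For fixed $\Delta$ and $m$, all the numbers above are therefore rational and computable in time polynomial in $N$ and $\log K$.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{sequential}}

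We need the following consequence of the PCP theorem, taken from \cite{AFWZ}.

\begin{thm}[Alon, Feige, Wigderson, Zuckerman, 1995]\label{afwz}
There is a constant $c>0$ such that, for every sufficiently large $\Delta$, it is NP-hard to approximate $\alpha(G)$ within a factor $\Delta^c$ on graphs of maximum degree at most $\Delta$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that an efficient bound has loss at most $\ell$ on all inputs. Fix $\Delta$ as in Theorem \ref{afwz} with $\Delta^c\geq2\ell$. Given a graph of maximum degree at most $\Delta$, apply Theorem \ref{graphs} with $K=100N+\lceil K_0\rceil$, and let $U$ be the value of the bound on the resulting input. Then
\[ 0.94\,\alpha(G)\leq U/Q\leq1.18\,\ell\,\alpha(G). \]
This approximates $\alpha(G)$ within a factor $2\ell$ in polynomial time, and so $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sequential}]
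Let $G$ be the complete graph on $N=n/2$ vertices, and take $K$ as in the previous proof. Then $\psi\leq1.18\,Q$. List the selectors first and sample them independently, with the laws used above. If $v^*$ is the only selector for which $Z_i>\delta$, sample the vertices independently with the laws used for $I=\{v\}$. Otherwise use the laws for $I=\emptyset$.

All conditional laws belong to the prescribed classes. Each of the $N$ disjoint events $E_v$ from the proof of Lemma \ref{lower} now has probability at least $0.94\,Q$. So a sequential bound is at least $0.94\,NQ\geq\frac n3\,\psi$.
\end{proof}

\section{Known means}\label{sec:means}

\subsection{Proof of Theorem \ref{means}}

Let $B=B_1+\cdots+B_n$, where the $B_i$ are independent Bernoulli variables with means $p_i$. Note that $0\leq k\leq n-1$. Bernoulli variables show that $\psi_1\geq\PP[B\geq k+1]$, but this can be far from the truth when $\theta$ is small. The following lemma does better, by converting part of the event $\{B=k\}$ into a success.

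\begin{lemma}\label{boost}
Let $\Lambda=\PP[B=k]/\PP[B=k+1]$. Then
\[ \psi_1\geq\frac{\PP[B=k]}{2+4\theta\Lambda}. \]
\end{lemma}
\begin{proof}
Put $o_i=p_i/(1-p_i)$ and choose numbers $0\leq\pi_i\leq\min\{1,o_i/\theta\}$. Define $X_i$ as follows, independently for different $i$. If $B_i=0$, let $X_i=\theta$ with probability $\pi_i$ and $X_i=0$ otherwise. If $B_i=1$, let $X_i=0$ with probability $\theta\pi_i/o_i$ and $X_i=1$ otherwise. Then $\EE[X_i]=p_i$.

Condition on $B=k$ and on the set $A=\{i:B_i=1\}$. The sum of the $X_i$ reaches $t$ if at least one zero is raised and no one is lowered. By the Bonferroni inequalities, this has probability at least
\begin{equation}\label{bonf}
\sum_{j\notin A}\pi_j-\frac12\sum_{\substack{i,j\notin A\\ i\neq j}}\pi_i\pi_j-\sum_{i\in A,\ j\notin A}\frac{\theta\pi_i}{o_i}\,\pi_j.
\end{equation}

We now average over $A$, still given $B=k$. Let $e_l$ be the $l$-th elementary symmetric polynomial in $o_1,\ldots,o_n$. Let $e_l^{(i)}$ be the same polynomial with $o_i$ omitted. For fixed $i\neq j$, let $a_l$ be the same polynomial with both $o_i$ and $o_j$ omitted. Then $\Lambda=e_k/e_{k+1}$ and
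\[ u_i:=\PP[B_i=0\mid B=k]=\frac{e_k^{(i)}}{e_k},\qquad v_i:=\PP[B_i=1\mid B=k+1]=\Lambda\, o_iu_i. \]
Expanding in $o_i$ and $o_j$ and using Newton's inequalities, we find
\begin{align*}
e_k^{(i)}e_k^{(j)}-a_k\,e_k&=o_io_j\,(a_{k-1}^2-a_ka_{k-2})\geq0,\\
e_k^{(i)}e_k^{(j)}-a_{k-1}\,e_{k+1}&=a_k^2-a_{k-1}a_{k+1}\geq0.
\end{align*}
Consequently,
\[ \PP[i,j\notin A\mid B=k]=\frac{a_k}{e_k}\leq u_iu_j,\qquad \PP[i\in A,\ j\notin A\mid B=k]=\frac{o_ia_{k-1}}{e_k}\leq\Lambda\, o_iu_iu_j. \]
So the average of \eqref{bonf} is at least $g-(\frac12+\theta\Lambda)g^2$, where $g=\sum_j\pi_ju_j$.

For $g=1/(1+2\theta\Lambda)$ this equals $1/(2+4\theta\Lambda)$, and it only remains to check that this value of $g$ is available. We have
\[ \sum_j\min\{u_j,v_j\}\geq\sum_j(u_j+v_j-1)=(n-k)+(k+1)-n=1. \]
Hence the largest admissible choice of the $\pi_j$ gives
\[ g=\sum_j\min\left\{u_j,\frac{v_j}{\theta\Lambda}\right\}\geq\min\left\{1,\frac1{\theta\Lambda}\right\}\geq\frac1{1+2\theta\Lambda}, \]
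and every smaller value is obtained by scaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{means}]
Every $X_i\in\mathcal{B}(p_i)$ is dominated by $B_i$ in the convex order, and this order is preserved by independent sums (see \cite{PRW}, Lemmas 2.1 and 3.1). Together with Markov's inequality this gives $\psi_1\leq b$.

Write $T(j)=\PP[B\geq j]$ and $\lambda=T(k)/T(k+1)>1$, so that
\[ F=T(k)\min\left\{1,\frac1{\lambda\theta}\right\}. \]
The law of $B$ is log-concave, by Newton's inequalities, and hence so is $T$. Thus $T(j)\leq T(k)\lambda^{k-j}$ for every integer $j$. For an integer $l\geq0$ we have $\EE[(B-k+l)_+]=\sum_{j>k-l}T(j)$, and so
\begin{equation}\label{geom}
b\leq T(k)\,\frac{\lambda^l}{(\lambda-1)(l+\theta)}.
\end{equation}
The choices $l=0$ and $l=1$ give $b\leq\frac{\lambda}{\lambda-1}F$.

Next let $h=\lceil1/(\lambda-1)\rceil$. The function $s^h/(s-1)$ decreases on $[1+1/h,\lambda]$, and therefore
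\[ \frac{\lambda^h}{(\lambda-1)h}\leq\left(1+\frac1h\right)^h\leq e. \]
Taking $l=h$ in \eqref{geom} gives $b\leq eT(k)$. Taking $l=h-1$, and using $h-1+\theta\geq\theta h$, gives $b\leq eT(k)/(\lambda\theta)$. Hence $b\leq eF$.

If $\lambda\leq4$, then $\psi_1\geq T(k+1)\geq F/4$, and so $b\leq4e\,\psi_1<11\,\psi_1$.

Suppose that $\lambda>4$. We have $\PP[B=k]=(1-1/\lambda)T(k)$ and, by log-concavity, $\PP[B=k+1]\geq(1-1/\lambda)T(k+1)$. Thus $\Lambda\leq\lambda$, and Lemma \ref{boost} yields
\[ \psi_1\geq\frac34\cdot\frac{T(k)}{2+4\theta\lambda}\geq\frac F8. \]
In this case $b\leq\frac43F\leq\frac{32}{3}\,\psi_1$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}

We reduce from \textsc{Partition}, which is NP-complete \cite{Karp}. Given positive integers $a_1,\ldots,a_n$ with even sum $2s$, where $n\geq2$, one must decide whether some of them add up to $s$. The idea is that, to reach a threshold slightly above $1$, one variable has to jump to $1$ while others supply the small remainder. No mean is wasted if the variables can be split exactly between these two tasks.

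\begin{proof}[Proof of Theorem \ref{exact}]
In this proof we put
\[ \beta=\frac1{16n^2s},\qquad \eta=\frac{\beta}{8s},\qquad \eps=\frac{\eta\beta}{16s^2},\qquad p_i=\eps a_i,\qquad t=1+\eps s. \]
Suppose first that $\sum_{i\in I}a_i=s$ for some set $I$. Let $X_i$ be the constant $p_i$ for $i\in I$, and a Bernoulli variable for $i\notin I$. The sum reaches $t$ as soon as one Bernoulli variable equals $1$. Hence
\[ \psi_1\geq\eps s-\eps^2s^2\geq\eps(s-\beta/4). \]
We show that $\psi_1\leq\eps(s-\beta/2)$ if there is no such set, which proves the theorem.

Take any independent $X_i\in\mathcal{B}(p_i)$, with sum $S$, and call $X_i$ \emph{large} if $X_i\geq1-\eta$. Define $u_i,v_i\geq0$ by
\[ \eps u_i=\EE[X_i\,\mathbf{1}\{X_i\geq1-\eta\}],\qquad v_i=a_i-u_i, \]
and let $V=\sum_iv_i$.

Suppose that $S\geq t$. If no variable is large, then $\sum_{i\neq j}X_iX_j=\sum_iX_i(S-X_i)\geq\eta$. The inequality $\sum_{i\neq j}X_iX_j\geq\eta$ also holds if two variables are large. By Markov's inequality, it has probability at most $(2\eps s)^2/\eta=\eps\beta/4$. If exactly one variable is large, then the others are not large and add up to at least $\eps s$. Independence and Markov's inequality now give
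\begin{equation}\label{phi}
\PP[S\geq t]\leq\frac{\eps\,\Phi}{1-\eta}+\frac{\eps\beta}4,\qquad\text{where}\quad\Phi=\sum_iu_i\min\left\{1,\frac{V-v_i}{s}\right\}.
\end{equation}

We claim that $\Phi\leq s-\beta$. Clearly
\begin{equation}\label{phitwo}
\Phi\leq(2s-V)\min\{1,V/s\},
\end{equation}
and the right hand side equals $s-(V-s)$ if $V\geq s$, and $s-(V-s)^2/s$ otherwise. This proves the claim when $|V-s|\geq1/(4n)$.

Assume that $|V-s|<1/(4n)$. Then $\min\{u_i,v_i\}\geq1/(2n)$ for some $i$. Otherwise, the sum of those $a_j$ with $v_j\geq1/(2n)$ would be an integer within $1/2$ of $V$, and so would equal $s$. For this $i$,
\[ \frac{V-v_i}{s}\leq\min\left\{1,\frac Vs\right\}-\frac1{4ns}. \]
So \eqref{phitwo} improves by at least $u_i/(4ns)\geq\beta$, and the claim follows.

Since $(s-\beta)/(1-\eta)\leq s-\beta+2\eta s=s-3\beta/4$, we conclude from \eqref{phi} that $\PP[S\geq t]\leq\eps(s-\beta/2)$.
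\end{proof}

\section{A bound with polynomial loss}\label{sec:poly}

Theorem \ref{main} says that the loss of an efficient bound on $\ran$ cannot be constant. We end by showing that it can be controlled by $n$ alone. For this it is enough to let a single variable depart from the endpoints of its range.

Let $Y_1,\ldots,Y_n$ be independent, with $Y_i\in\{0,w_i\}$ and $\EE[Y_i]=p_i$. Define
\[ H_j(x)=\PP\left[x+\sum_{i\neq j}Y_i\geq t\right],\qquad V=\max_j\ \sup_{p_j\leq x\leq w_j}\frac{p_j}{x}\,H_j(x). \]

\begin{thm}
We have $V\leq\ran\leq4n^4V$. Moreover, there is an efficient bound on $\ran$ whose loss is at most $16n^4$.
\end{thm}
\begin{proof}
The first inequality follows on replacing $Y_j$ by the variable with values $0$ and $x$ and mean $p_j$.

For the second, take independent $X_i\in[0,w_i]$ with means $p_i$. Realise the $Y_i$ by letting, independently, $Y_i=w_i$ with conditional probability $X_i/w_i$. Condition on all the $X_i$, and put
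\[ D=\{i:X_i\geq w_i/n\},\qquad W=\sum_{i\in D}(Y_i-X_i),\qquad s=\sum_{i\in D}(w_i-X_i). \]
Then $W\leq s$. If $s=0$, then $W=0$. Otherwise Jensen's inequality gives, for the conditional expectations,
\[ \EE[W_+]\geq\max_{i\in D}\EE[(Y_i-X_i)_+]\geq\max_{i\in D}\frac{w_i-X_i}{n}\geq\frac{s}{n^2}. \]
In both cases $W\geq0$ with conditional probability at least $n^{-2}$.

Suppose that $\sum_iX_i\geq t$ and $W\geq0$. If $D$ contains every index, then $\sum_iY_i\geq t$. If not, let $X_j$ be the largest variable with $j\notin D$. Then $nX_j\leq w_j$ and $nX_j+\sum_{i\neq j}Y_i\geq t$. Therefore
\[ n^{-2}\,\PP\left[\sum_iX_i\geq t\right]\leq\PP\left[\sum_iY_i\geq t\right]+\sum_j\EE\big[H_j(nX_j)\,\mathbf{1}\{nX_j\leq w_j\}\big]. \]
Since $H_j$ is non-decreasing, $H_j(x)\leq V(1+x/p_j)$ for $0\leq x\leq w_j$. So the first term on the right is at most $2V$, and each of the others is at most $(n+1)V$. This gives $\ran\leq n^2(n^2+n+2)V\leq4n^4V$.

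In the definition of $V$, restricting $x$ to $w_j$ and the numbers $2^lp_j\leq w_j$, $l\geq0$, loses at most a factor $2$. After clearing denominators, each remaining $H_j(x)$ is a tail probability of a sum of given independent, integer-valued variables. By \cite{LiShi} it can be computed within a factor $2$ in polynomial time. We thus obtain a number in $[V/4,V]$, and $16n^4$ times this number is the required bound.
\end{proof}

We have not determined where the truth lies between a constant and a polynomial.

\begin{que}
What is the smallest order of growth of the loss of an efficient bound on $\ran$, or on $\psi_2$?
\end{que}

\end{document}
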